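# A short proof of Mason's risk bounds for kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Mason's theorem on the exact asymptotic $L_p$ risk, $1\le p<\infty$, of a centered kernel density estimator, and of the accompanying finite sample moment bounds. The kernel $K$ is bounded and square integrable, and the bandwidths satisfy $h_n\to0$ and $nh_n\to\infty$. As in the original theorem, we assume that $\int f^{p/2}<\infty$ when $p\ge2$, and impose a moment condition on the density $f$ and on $K^2$ when $p<2$. Mason's condition on the decreasing majorant of $K^2$ is not needed.

## 1. Introduction

Our starting point is a limit theorem of Mason (2009). Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R$, and consider the estimator

$$f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$

Fix $1\le p<\infty$. We write $\|g\|_q=(\int|g|^q)^{1/q}$ for every $q>0$ and use the following conditions.

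$(h)$ $h_n\to0$ and $nh_n\to\infty$.

$(K)$ $|K|\le\kappa<\infty$ and $0<\|K\|_2<\infty$.

$(F_p)$ If $p\ge2$, then $\int f^{p/2}<\infty$. If $p<2$, then $\int|x|^\lambda\big(f(x)+K^2(x)\big)\,dx<\infty$ for some $\lambda>(2-p)/p$.

With $Z$ standard normal, put

$$\xi_n=\sqrt{nh_n}\,(f_n-Ef_n),\qquad m=\|K\|_2^p\,E|Z|^p\int f^{p/2}.$$

Mason assumed these three conditions and also that

$$\int_0^\infty\sup_{|y|\ge x}K^2(y)\,dx<\infty. \tag{1}$$

He proved that

$$\lim_{n\to\infty}Ew\big(m^{-1/p}\|\xi_n\|_p\big)=w(1) \tag{2}$$

for every loss function $w$ that is continuous at $1$ and grows at most exponentially. For the sinc kernel this settles part of a conjecture of Guerre and Tsybakov (1998).

Two things are needed for (2): exponential moments of $\|\xi_n\|_p$, and its convergence in probability. Mason obtains the first from the Banach space moment inequality of Talagrand (1989). For the second he truncates the kernel, constructs a set on which the density is regular, and applies the normal approximation bound of Sweeting (1977) and the Poissonization method of Giné, Mason and Zaitsev (2003).

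Our aim is to prove both directly, and without (1). Each rests on one observation.

* View $\xi_n$ as the endpoint of a random walk in $L_p$. The fraction of the $n$ steps that the walk needs to leave a suitable ball is stochastically larger than a uniform variable. Hence $k$ successive exits have probability at most $1/k!$.
* On a bounded interval, each summand of $\xi_n$ has $L_1$ norm $o(n^{-1/2})$. Hence a truncated version of $\int|\xi_n|^p$ has variance tending to zero, whatever the value of $p$. Only expectations remain, and these can be computed one point at a time.

Apart from basic facts on integration and random walks, we use only Doob's maximal inequality and Lindeberg's central limit theorem on the line.

Section 2 contains the results and their proofs. Section 3 compares them with earlier work and identifies the ideas we have borrowed.

## 2. Main results and proofs

Assume $(K)$ throughout and write $h=h_n$. Set

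$$Y_i(x)=\frac1{\sqrt{nh}}K\Big(\frac{x-X_i}h\Big),\qquad v_n(x)=nEY_1^2(x)=\int K^2(u)f(x-hu)\,du,$$

so that $\xi_n=\sum_{i=1}^n(Y_i-EY_i)$. By translation invariance, the norm

$$\beta_n:=\|Y_i\|_p=(nh)^{-1/2}h^{1/p}\|K\|_p$$

is not random.

We begin with the moments at a single point. The following is the inequality of Rosenthal (1970), for which we include a standard short proof.

**Lemma 1.** *For $1\le q\le2$ we have $E|\xi_n(x)|^q\le v_n(x)^{q/2}$. For $q>2$ there is a constant $C_q$, depending only on $q$, such that*

$$E|\xi_n(x)|^q\le C_q\big(v_n(x)^{q/2}+nE|Y_1(x)|^q\big).$$

*Proof.* The first claim is Jensen's inequality. For $q>2$, Taylor's formula gives a constant $c=c(q)$ with

$$|s+z|^q\le|s|^q+q|s|^{q-2}sz+c\big(|s|^{q-2}z^2+|z|^q\big).$$

Take for $z$ the $i$-th summand of $\xi_n(x)$ and for $s$ the sum of the preceding ones. The linear term has mean zero. With $D=E|\xi_n(x)|^q<\infty$, Jensen's inequality gives $E|s|^q\le D$, and so $E|s|^{q-2}\le D^{1-2/q}$. Taking expectations and summing over $i$, we get

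$$D\le cD^{1-2/q}v_n(x)+c\,2^qnE|Y_1(x)|^q.$$

One of the two terms on the right is at least $D/2$, and either alternative gives the claim. □

We now integrate in $x$, with the convention $C_q=1$ for $q\le2$.

**Case 1.** $p>2$. Put

$$B_n=\|K\|_2\|f\|_{p/2}^{1/2}+(nh)^{1/p-1/2}\|K\|_p. \tag{3}$$

The second term equals $n^{1/p}\beta_n$, and $\|v_n\|_{p/2}\le\|K\|_2^2\|f\|_{p/2}$ by Minkowski's inequality. Lemma 1 therefore gives

$$E\|\xi_n\|_p^p\le C_pB_n^p\qquad\text{and}\qquad\beta_n\le B_n. \tag{4}$$

**Case 2.** $1\le p\le2$. Put

$$B_n=\Big(\int v_n^{p/2}\Big)^{1/p}, \tag{5}$$

which equals $\|K\|_2$ when $p=2$. Then (4) holds again, by Lemma 1 and because $\beta_n^p=\int E|Y_1|^p\le\int v_n^{p/2}$.

The next lemma turns (4) into a tail bound. It is an inequality of Klass–Nowicki type (see Section 3.3).

**Lemma 2.** *Let $S_j=V_1+\dots+V_j$, where $V_1,V_2,\dots$ are i.i.d. centered random vectors in a separable Banach space with $\|V_i\|\le b$. If $\mu>0$ and $E\|S_n\|\le\mu$, then*

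$$P\big(\|S_n\|>k(6\mu+b)\big)\le\frac1{k!},\qquad k=1,2,\dots$$

*Proof.* Let $\tau$ be the first $j\ge1$ such that $\|S_j\|>6\mu$ or $j=n$. We claim that

$$P(\tau\le j)\le j/n,\qquad1\le j\le n. \tag{6}$$

This is trivial for $j=n$. For $j<n$, take $\ell=\lfloor n/j\rfloor\ge n/(2j)$ disjoint blocks of $j$ consecutive steps among the first $n$. By Doob's inequality for the submartingale $\|S_i\|$, the event $\{\max_{i\le n}\|S_i\|\le3\mu\}$ has probability at least $2/3$. On this event the walk stays, during each block, within $6\mu$ of its position at the start of that block. The blocks are independent, so

$$2/3\le P(\tau>j)^\ell\le e^{-\ell P(\tau\le j)}.$$

Since $\log(3/2)<1/2$, we obtain $P(\tau\le j)\le1/(2\ell)\le j/n$, which is (6). Thus $\tau/n$ is stochastically larger than a uniform variable on $[0,1]$.

Restart the walk at time $\tau$, and repeat. This divides time into stages whose lengths $\tau_1,\tau_2,\dots$ are independent copies of $\tau$. During a stage, including its last step, the walk stays within $6\mu+b$ of the point where the stage began. Hence, with $U_1,\dots,U_k$ independent and uniform on $[0,1]$,

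$$P\big(\|S_n\|>k(6\mu+b)\big)\le P(\tau_1+\dots+\tau_k<n)\le P(U_1+\dots+U_k<1)=\frac1{k!}.\qquad\square$$

Together these estimates give the finite sample bounds.

**Proposition 1.** *Let $1\le p<\infty$, $n\ge1$ and $h>0$. Assume $(K)$, and that $B_n$, defined by (3) or (5), is finite. There is a constant $A_p$, depending only on $p$, such that $W=\|\xi_n\|_p/(A_pB_n)$ satisfies*

$$Ee^{sW}\le\exp(s+e^s),\qquad s>0, \tag{7}$$

*and*

$$(EW^r)^{1/r}\le\frac{16\,r}{1+\log r},\qquad r\ge1. \tag{8}$$

*Proof.* Translation is continuous in $L_p$, so the $V_i=Y_i-EY_i$, $i\ge1$, are i.i.d. centered random vectors in $L_p$. By (4), Lemma 2 applies with $\mu=C_p^{1/p}B_n$ and $b=2B_n$. For $A_p=6C_p^{1/p}+2$ it gives $P(W>k)\le1/k!$, and so

$$Ee^{sW}\le\sum_{k\ge0}\frac{e^{s(k+1)}}{k!}=\exp(s+e^s).$$

Next use $W^r\le(r/(es))^re^{sW}$ with $s=1+\log r$. As $s\le r$ and $e^s=er$, this gives $EW^r\le(e^er/s)^r$. Finally, $e^e<16$. □

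**Corollary 1.** *Assume $(h)$ and $(K)$, and write $(K^2)_h=h^{-1}K^2(\cdot/h)$. Let $\mathcal F$ be a class of densities such that*

$$\sup_{f\in\mathcal F}\|f\|_{p/2}<\infty\ \text{ if }p\ge2,\qquad\sup_{f\in\mathcal F}\,\sup_{0<h\le1}\|(K^2)_h*f\|_{p/2}<\infty\ \text{ if }1\le p<2.$$

*Then for every $t>0$,*

$$\limsup_{n\to\infty}\,\sup_{f\in\mathcal F}E\exp\big(t\|\xi_n\|_p\big)<\infty.$$

*Proof.* The assumptions give $\limsup_n\sup_{f\in\mathcal F}B_n<\infty$. Apply (7) with $s=tA_pB_n$. □

The second ingredient is proved in Section 2.1.

**Proposition 2.** *Let $1\le p<\infty$ and assume $(h)$, $(K)$ and $(F_p)$. Then $0<m<\infty$, $\limsup_nB_n<\infty$, and*

$$E\big|\,\|\xi_n\|_p^p-m\,\big|\to0. \tag{9}$$

*In particular, $E\|\xi_n\|_p^p\to m$ and $\|\xi_n\|_p^p\to m$ in probability.*

The main theorem follows at once.

**Theorem.** *Let $1\le p<\infty$ and assume $(h)$, $(K)$ and $(F_p)$. Let $w$ be a measurable function on $[0,\infty)$, continuous at $1$, with $0\le w(x)\le Ce^{\gamma x}$ for some $C,\gamma>0$. Then*

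$$\lim_{n\to\infty}Ew\left(\frac{\sqrt{nh_n}\,\|f_n-Ef_n\|_p}{\|K\|_2\big(E|Z|^p\int f^{p/2}\big)^{1/p}}\right)=w(1).$$

*Proof.* By (9), the variables $w(m^{-1/p}\|\xi_n\|_p)$ tend to $w(1)$ in probability. By (7) and $\limsup_nB_n<\infty$, their second moments are bounded for large $n$. Their expectations therefore converge to $w(1)$. □

### 2.1. Proof of Proposition 2

**Step 1. The variance function.** Put $v=\|K\|_2^2f$ and $d_n=|v_n-v|+|v_n-v|^{p/2}$. We show that

$$\int v^{p/2}<\infty\qquad\text{and}\qquad\int d_n\to0. \tag{10}$$

This implies the first two assertions of the proposition.

If $q\ge1$ and $f\in L_q$, then Minkowski's inequality, continuity of translation and dominated convergence give

$$\|v_n-v\|_q\le\int K^2(u)\,\|f(\cdot-hu)-f\|_q\,du\to0.$$

We may always take $q=1$. For $p\ge2$ we may also take $q=p/2$, and (10) follows.

For $p<2$ let $\rho(x)=1+|x|^\lambda$. Hölder's inequality gives

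$$\int|g|^{p/2}\le\Big(\int\rho^{-p/(2-p)}\Big)^{1-p/2}\Big(\int\rho|g|\Big)^{p/2}, \tag{11}$$

and the first factor is finite by the choice of $\lambda$. Since $\int\rho v<\infty$, it remains to show that

$$\int\rho|v_n-v|=\iint\big(\rho(y+hu)-\rho(y)\big)K^2(u)f(y)\,du\,dy+2\int\rho\,(v-v_n)_+$$

tends to zero. Both terms do so by dominated convergence. In the first, $\rho(y+hu)\le2^\lambda(\rho(y)+\rho(u))$ for $h\le1$. In the second, the integrand is at most $\rho v$, and $v_n\to v$ in measure.

**Step 2. Concentration after truncation.** Fix $M>0$ and set

$$\delta_n(M)=\sup_{z\in\mathbb R}\frac1{\sqrt h}\int_{-M}^M\Big|K\Big(\frac{x-z}h\Big)\Big|\,dx.$$

Split the integral according to whether $|x-z|\le\sqrt h$, and apply the Cauchy–Schwarz inequality to each part. This gives

$$\delta_n(M)\le(2\sqrt h)^{1/2}\|K\|_2+\Big(2M\int_{|u|>h^{-1/2}}K^2(u)\,du\Big)^{1/2}\to0.$$

By the definition of $\delta_n(M)$,

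$$\int_{-M}^M|Y_i(x)|\,dx\le\frac{\delta_n(M)}{\sqrt n}. \tag{12}$$

The function $\varphi_M(t)=\min(|t|,M)^p$ is Lipschitz with constant $L=pM^{p-1}$. Define

$$T_n=\int|\xi_n(x)|^p\,dx,\qquad T_{n,M}=\int_{-M}^M\varphi_M(\xi_n(x))\,dx\le T_n.$$

By (12), changing one observation changes $T_{n,M}$ by at most $2L\delta_n(M)/\sqrt n$. By independence, the same bound holds for the absolute value of each martingale difference

$$E(T_{n,M}\mid X_1,\dots,X_i)-E(T_{n,M}\mid X_1,\dots,X_{i-1}).$$

These $n$ differences are orthogonal, so

$$\operatorname{Var}T_{n,M}\le4L^2\delta_n(M)^2\to0. \tag{13}$$

**Step 3. The expectations.** Put $a_n(x)=\sqrt n\,EY_1(x)$. Then $\operatorname{Var}\xi_n(x)=v_n(x)-a_n(x)^2$, and $\int_{-M}^M|a_n|\le\delta_n(M)$ by (12).

It suffices to show that every subsequence has a further subsequence $(n_j)$ along which (9) holds. Choose it so that

$$n_jh_{n_j}\ge\kappa^2\qquad\text{and}\qquad\delta_{n_j}(j)+\int d_{n_j}\le2^{-j},$$

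and let $n$ run through $(n_j)$ from now on. The functions $\sum_jd_{n_j}$ and $\sum_j|a_{n_j}|1_{[-j,j]}$ are integrable. Consequently $v_n\to v$ and $a_n\to0$ almost everywhere, and $G=\sup_n(v_n+v_n^{p/2})$ is integrable.

For almost every $x$, then, the variance of $\xi_n(x)$ tends to $v(x)$. Its summands are independent, centered and bounded by $2\kappa/\sqrt{nh}\to0$. Lindeberg's theorem, or Chebyshev's inequality if $v(x)=0$, gives

$$\xi_n(x)\to\sqrt{v(x)}\,Z\quad\text{in distribution.}$$

Since $|Y_1|\le1$, Lemma 1 gives

$$E|\xi_n(x)|^q\le C_q\big(v_n(x)^{q/2}+v_n(x)\big),\qquad q\ge1.$$

With $q=2p$ this shows that, for almost every $x$, the variables $|\xi_n(x)|^p$ are uniformly integrable. Hence $E|\xi_n(x)|^p\to v(x)^{p/2}E|Z|^p$. With $q=p$ it provides the integrable majorant $C_pG$. By dominated convergence,

$$ET_n\to m,\qquad ET_{n,M}\to m_M:=\int_{-M}^ME\varphi_M\big(\sqrt{v(x)}\,Z\big)\,dx, \tag{14}$$

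where the second limit uses only that $\varphi_M$ is bounded and continuous.

Finally, since $T_n\ge T_{n,M}$, (13) and (14) give

$$E|T_n-m|\le(ET_n-ET_{n,M})+\sqrt{\operatorname{Var}T_{n,M}}+|ET_{n,M}-m|\to2(m-m_M).$$

By monotone convergence $m_M\uparrow m$ as $M\to\infty$, and (9) follows. □

## 3. Connections to known results

### 3.1. Connection to the results of Mason

The Theorem is Corollary 2 of Mason (2009), announced there as (11), and our Proposition 2 contains his Proposition 3. In both we have dropped his assumption $(K.ii)$, which is (1) above. For $p<2$, condition $(F_p)$ is the moment assumption of his Lemma 1.

Our Corollary 1 is his Corollary 1. The three bounds of his Proposition 2 follow from (8) on substituting (3) or (5) and using $(a+b)^r\le2^r(a^r+b^r)$. The factor $r/(1+\log r)$ is retained, and the last term in each of his bounds can be omitted.

The dominated convergence in Step 3 works over any measurable set $A$. Under $(h)$, $(K)$ and $(F_p)$ it gives

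$$E\int_A|\xi_n|^p\to\|K\|_2^p\,E|Z|^p\int_Af^{p/2}.$$

This implies his Proposition 1, where for $p<2$ one also applies our (11) with $g=f1_A$. The weighted Hölder inequality (11) and the Scheffé-type argument after it follow Mason, who credits Devroye for the idea. Integrating pointwise moment bounds, as in (4), goes back at least to Bretagnolle and Huber (1979).

If in addition $\sqrt{nh_n}\,\|Ef_n-f\|_p\to0$, then replacing $Ef_n$ by $f$ changes $\|\xi_n\|_p$ by at most a nonrandom $o(1)$, and the proof of the Theorem still applies. This is the form Mason uses for the conjecture of Guerre and Tsybakov. We do not address the minimax lower bound in that conjecture.

### 3.2. Connection to results of Stepanova and Devroye

Csörgő and Horváth (1988) proved central limit theorems for the $L_p$ error when the density is smooth. The closest work after Mason's that we know is Stepanova (2013). She proves a locally uniform analogue of (2), stated as an upper bound, for analytic densities and Fejér-type kernels that vary with $n$.

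Stepanova already computes the limiting mean from the central limit theorem and uniform integrability, as we do in Step 3. Her argument also uses Talagrand's inequality and a bivariate central limit theorem for $(\xi_n(x),\xi_n(y))$. Step 2 makes any study of joint distributions unnecessary, whether by that route or by Poissonization, and it requires nothing of $f$.

Bounding the variance of an $L_1$ error by changing one observation is an idea of Devroye (1987). Applied directly to $\|\xi_n\|_p$, it gives a bound of order $n\beta_n^2=h^{2/p-1}\|K\|_p^2$, which tends to zero only for $p<2$. Truncating first makes the $L_1$ argument work for every $p$. Inequality (12) makes it work also for kernels outside $L_1$, such as the sinc kernel.

### 3.3. Connection to the inequalities of Talagrand and of Klass and Nowicki

The use of successive exit times comes from Kahane and from Hoffmann-Jørgensen (1974). The factor $1/k!$ is due to Klass and Nowicki (2000). Hitczenko and Montgomery-Smith (2001) prove such an inequality for arbitrary independent summands and deduce an extension of Talagrand's moment inequality from it.

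Up to constants, Lemma 2 is a special case of their result, and we claim no novelty for its statement. Identical distribution allows us to replace their rearrangement of a $k$-fold sum over exit times by the comparison (6) with a uniform variable. The bounded i.i.d. case suffices here because $\|Y_i\|_p$ is constant.

Other exponential bounds for such $L_p$ norms, derived from Talagrand's concentration inequality for empirical processes, are given by Goldenshluger and Lepski (2011).
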